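\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\comp}{C}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\title{Optimal Spectral Gap for the Realization of $k$-Positive Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a real $n\times n$ matrix $A$, $n\ge3$, is similar to a matrix whose $k$th multiplicative compound has entries of one sign. For every $1\le k<n$, we determine the largest constant $\rho_{n,k}$ such that the eigenvalue gap $|\lambda_{k+1}|<\rho_{n,k}|\lambda_k|$ guarantees this for all $A$, whatever the Jordan form. The constant is given by the smallest eigenvalue of a $k\times k$ sine-kernel matrix and has order $n^{1-2k}$ for fixed $k$. The similarity is explicit. Without a gap assumption, the problem is shown to be NP-hard for every fixed $k$. In contrast, for $2\le k\le n-2$ its continuous-time version is solved completely, by a criterion that can be checked in polynomial time.
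\end{abstract}

\section{Introduction}
Many properties of a dynamical system can be read off from the signs of minors. The system $x(t+1)=Nx(t)$ is called \emph{$k$-positive} if the multiplicative compound $\comp_k(N)$ is entrywise nonnegative or entrywise nonpositive. For nonsingular $N$, such a system preserves the set of vectors with at most $k-1$ sign changes \cite{AMG21}. The case $k=1$ contains the positive systems, and the continuous-time analogue of $k=2$ leads to Poincar\'e--Bendixson theorems \cite{WM21a}.

Since $k$-positivity depends on the coordinates, one would like to recognize it in a system given in arbitrary coordinates. This is the \emph{$k$-positive realization problem}: given $A\in\R^{n\times n}$, find an invertible $P\in\R^{n\times n}$ such that
\begin{equation}\label{eq:problem}
\comp_k(P^{-1}AP)\ge0\qquad\text{or}\qquad \comp_k(P^{-1}AP)\le0 .
\end{equation}
For $k=1$ this is a form of the nonnegative inverse eigenvalue problem (NIEP). The NIEP is NP-hard \cite{BC17}, but it is solvable when the Perron root exceeds the other moduli by a factor of order $n$ \cite{Guo97}. For $k>1$, strict inequality in \eqref{eq:problem} forces a gap between the $k$th and the $(k+1)$th largest eigenvalue modulus \cite{AMG19}. Realizations that are positive in all orders up to $k$ are studied in \cite{GBS22}, and a restricted class of transformations is treated in continuous time in \cite{WM21b}.

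Problem \eqref{eq:problem} is what led Dey, Ofir and Grussler \cite{DOG26} to invert the compound operator. They suggest solving the NIEP for $\comp_k(A)$ and then returning to $n\times n$ matrices by projection and inversion, and they leave \eqref{eq:problem} itself open. Two questions are basic here: (i) Which spectral gap guarantees a solution? (ii) Can solvability be decided efficiently?

In this paper, we answer both. We find the best gap that works for all $n\times n$ matrices, together with a transformation $P$ whose construction involves no compound matrix. The result also shows that the NIEP for $\comp_k(A)$ can be solvable far beyond the range in which \eqref{eq:problem} is. We then prove that \eqref{eq:problem} is NP-hard for every fixed $k$, whereas the continuous-time problem has a simple complete solution for $2\le k\le n-2$.

The gap theorem rests on Postnikov's description of the positive Grassmannian \cite{Pos06}, on its cyclically symmetric point \cite{Karp19,GKL22}, and on Kingman's convexity theorem \cite{Kin61}. The hardness proof starts from the partition spectra of Borobia and Canogar \cite{BC17}. The continuous-time result uses the classical discriminant of a periodic Jacobi matrix \cite{vM76}. No novelty is claimed for $k=1$.

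\section{Preliminaries}
This section fixes the notation and collects the known facts that we use. Throughout, $n\ge3$ and $1\le k<n$.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\Id$ for an identity matrix, $e_j$ for a canonical basis vector, $\one$ for the vector of ones, and $\oplus$ for the direct sum of matrices. The Euclidean and spectral norms are denoted by $\|\cdot\|$. Inequalities between matrices are entrywise. Eigenvalues are ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, and $\chi_A(s)=\det(s\Id-A)$. A matrix is \emph{nonderogatory} if all its eigenspaces are one-dimensional. Two real nonderogatory matrices with the same characteristic polynomial are similar over $\R$.

The submatrix of $X$ with rows $I$ and columns $J$, both in increasing order, is $X_{I,J}$. We write $X_I$ if all columns are kept. The compound $\comp_k(X)$ is the matrix of all minors $\det X_{I,J}$ with $|I|=|J|=k$, and $\comp_k(XY)=\comp_k(X)\comp_k(Y)$ by the Cauchy--Binet formula. A square matrix $N$ is \emph{$k$-positive} if $\comp_k(N)\ge0$ or $\comp_k(N)\le0$, and \emph{strictly} so if the inequality is strict. A matrix is \emph{(strictly) $k$-realizable} if it is similar over $\R$ to a (strictly) $k$-positive matrix.

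We need Suleimanova's theorem \cite{Sul49} in the following standard form.

\begin{lem}\label{lem:sul}
Let $b_1,\dots,b_m>0$ and $r\ge\sum_jb_j$. Then $\diag(r,-b_1,\dots,-b_m)$ is similar to a nonnegative matrix with all row sums equal to $r$.
\end{lem}
\begin{proof}
Use the indices $0,\dots,m$ and put $v=(r-\sum_jb_j,b_1,\dots,b_m)^\top$. The matrix $\one v^\top+\sum_jb_je_j(e_0-e_j)^\top$ is nonnegative. It has the eigenvector $\one$ for $r$ and the eigenvector $e_j-\frac{b_j}{r+b_j}\one$ for $-b_j$.
\end{proof}

\subsection{Positive Subspaces and Cyclic Symmetry}
For $X\in\R^{n\times k}$ and $|I|=k$, let $\Delta_I(X)=\det X_I$. If all $\Delta_I(X)>0$, we call $X$ a \emph{positive frame} and $\im X$ a \emph{positive subspace}. The positive subspaces form an open subset $\mathcal G$ of the Grassmannian. By Cramer's rule, a positive frame satisfies
\begin{equation}\label{eq:cramer}
\big(XX_{[k]}^{-1}\big)_{ji}=(-1)^{k-i}\,\frac{\Delta_{([k]\setminus\{i\})\cup\{j\}}(X)}{\Delta_{[k]}(X)}\qquad(i\le k<j).
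\end{equation}
A \emph{cyclic interval} is a set $\{t+1,\dots,t+k\}\subset[n]$, with elements taken modulo $n$.

\begin{lem}\label{lem:fekete}
Let $X\in\R^{n\times k}$ and $\comp_k(X)\ge0$. If $\Delta_I(X)>0$ for every cyclic interval $I$, then $\comp_k(X)>0$.
\end{lem}

This is part of the theory in \cite{Pos06}. A direct proof is given in Appendix~\ref{app:fekete}.

\begin{lem}\label{lem:param}
There is a smooth family of positive frames $X(u)$, $u\in\R^{k(n-k)}$, whose images exhaust $\mathcal G$, such that every $\Delta_I(X(u))$ is a sum of exponentials of linear forms in $u$. For a cyclic interval $I$, the sum has a single term.
\end{lem}
\begin{proof}
This is the network parametrization of $\mathcal G$ \cite[Theorem~6.5]{Pos06}, see also \cite{Tal11}. Take a $k\times(n-k)$ grid with edges directed left and down. The sources $1,\dots,k$ enter the rows from the right and are numbered from top to bottom. The sinks $k+1,\dots,n$ leave the columns at the bottom and are numbered from right to left. The horizontal edge entering a grid point $p$ has weight $e^{u_p}$, and vertical edges have weight $1$. The cited theorem states that the resulting frames exhaust $\mathcal G$, where $\Delta_I(X(u))$ is the total weight of the vertex-disjoint path families from $[k]\setminus I$ to $I\setminus[k]$.

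If $I\ne[k]$ is a cyclic interval, then both sets consist of consecutive integers, and the first contains $k$ or the second contains $k+1$. Thus the innermost path is forced to turn exactly once. This forces the next path to do the same, and so on. Hence there is only one family.
\end{proof}

Let $S$ be the signed shift $Sx=(x_2,\dots,x_n,(-1)^{k-1}x_1)^\top$. It is orthogonal, $S^n=\pm\Id$, and $\Delta_I(SX)=\Delta_{I+1}(X)$. In particular, $\comp_k(S)$ is a permutation matrix. The eigenvalues of $S$ are the $n$ distinct solutions of $\zeta^n=(-1)^{k-1}$, with eigenvectors $(\zeta^j)_{j\in[n]}$.

Let $E$ be the real invariant subspace of $S$ that belongs to $\zeta_l=e^{\mathrm i\pi(2l-k-1)/n}$, $l\in[k]$. Choose an orthogonal matrix
\[
F=\begin{bmatrix}U&W\end{bmatrix},\qquad \im U=E .
\]
For example, the columns of $F$ can be sampled sines and cosines. By the Vandermonde formula, and after changing the sign of one column if necessary,
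\begin{equation}\label{eq:vdm}
\Delta_I(U)=c\prod_{i,j\in I,\ i<j}\sin\frac{\pi(j-i)}n\qquad\text{with }c>0 .
\end{equation}
Thus $E\in\mathcal G$. This is the cyclically symmetric point studied in \cite{Karp19}. The projector $\Pi=UU^\top$ has the entries
\[
\Pi_{ii}=\frac kn,\qquad \Pi_{ij}=\frac{\sin(k\pi(i-j)/n)}{n\sin(\pi(i-j)/n)}\quad(i\ne j).
\]
We define
\begin{equation}\label{eq:rho}
\sigma_{n,k}:=\lambda_{\min}\big(\Pi_{[k],[k]}\big)\in(0,k/n],\qquad \rho_{n,k}:=\frac{\sigma_{n,k}}{1-\sigma_{n,k}} .
\end{equation}
Since $\Pi$ commutes with $S$, the smallest eigenvalue of $\Pi_{I,I}=U_IU_I^\top$ is $\sigma_{n,k}$ for every cyclic interval $I$. From $W_IW_I^\top=\Id-U_IU_I^\top$ and $U_{I^c}^\top U_{I^c}=\Id-U_I^\top U_I$ we get, for these $I$,
\begin{equation}\label{eq:norms}
\|U_I^{-1}W_I\|^2=\|U_{I^c}U_I^{-1}\|^2=\frac1{\sigma_{n,k}}-1=\frac1{\rho_{n,k}} .
\end{equation}

\section{Main Results}
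Perron's theorem, applied to the compound, shows that a strictly $k$-realizable matrix satisfies $|\lambda_{k+1}|<|\lambda_k|$. We ask for the converse:
\begin{center}
\emph{How small must $|\lambda_{k+1}|/|\lambda_k|$ be in order to force $k$-realizability?}
\end{center}

\begin{thm}\label{thm:main}
Let $n\ge3$, $1\le k<n$, and let $\rho_{n,k}$ be given by \eqref{eq:rho}. Then:
\begin{enumerate}
\item Every $A\in\R^{n\times n}$ with $|\lambda_{k+1}|<\rho_{n,k}|\lambda_k|$ is strictly $k$-realizable.
\item For $0<\rho<1$, the matrix $A_\rho:=\Id_k\oplus(-\rho\,\Id_{n-k})$ is $k$-realizable if and only if $\rho\le\rho_{n,k}$.
\end{enumerate}
In particular, item 1 fails for every larger constant.
\end{thm}

The proof is given in Section~\ref{sec:proofmain}. For $k=1$ the constant is $1/(n-1)$, and for $k=2$ we have $\sigma_{n,2}=\frac2n(1-\cos\frac\pi n)$. Its size in general reflects the ill-conditioning of contiguous Fourier submatrices, for which see \cite{Bar22}. The following estimates suffice for us.

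\begin{prop}\label{prop:size}
We have $\rho_{n,k}<1$ and $\rho_{2k,k}\le k\,2^{2-k}$. For fixed $k$ and $n\to\infty$,
\[
\rho_{n,k}\sim(2\pi)^{2k-2}\,\big((k-1)!\big)^2\binom{2k-2}{k-1}^{-2}n^{1-2k}.
\]
\end{prop}
\begin{proof}
By \eqref{eq:cramer}, \eqref{eq:vdm} and \eqref{eq:norms}, $1/\rho_{n,k}=\|R\|^2$, where
\[
R_{ji}=\prod_{l\in[k]\setminus\{i\}}\frac{\sin(\pi(j-l)/n)}{\sin(\pi|i-l|/n)}\qquad(i\le k<j).
\]
The matrix $R$ is positive, has at least two entries, and $R_{k+1,1}=1$. Hence $\|R\|>1$.

For fixed $k$ we have, uniformly in $i$ and $j$,
\[
R_{ji}=\Big(\frac n\pi\Big)^{k-1}\Big(\frac{\sin^{k-1}(\pi j/n)}{(i-1)!\,(k-i)!}+O(1/n)\Big).
\]
The main term has rank one. The asymptotic formula follows from
\[
\sum_j\sin^{2k-2}\frac{\pi j}n\sim \frac n{4^{k-1}}\binom{2k-2}{k-1},\qquad \sum_{i=1}^k\binom{k-1}{i-1}^2=\binom{2k-2}{k-1}.
\]

Finally, let $n=2k$ and let $x$, supported on $[k]$, contain the coefficients of $(1-z)^{k-1}$. Then $x^\top\Pi x=\frac1n\sum_l|1-\zeta_l|^{2k-2}\le2^{k-2}$ and $\|x\|^2\ge4^{k-1}/(2k-1)$. Therefore $\rho_{2k,k}\le2\sigma_{2k,k}\le k\,2^{2-k}$.
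\end{proof}

If $A$ is $k$-realizable, then $\comp_k(A)$ is $1$-realizable. Theorem~\ref{thm:main} shows how much is lost in passing to this NIEP.

\begin{cor}\label{cor:relax}
The matrix $\comp_k(A_\rho)$ is similar to a nonnegative matrix whenever $0<\rho\le1/(2k(n-k))$. This bound exceeds $\rho_{n,k}$ by a factor of order $n^{2k-2}$ for fixed $k\ge2$, and by a factor that grows at least exponentially in $k$ for $n=2k$.
\end{cor}
\begin{proof}
The diagonal matrix $\comp_k(A_\rho)$ has the entry $(-\rho)^j$ with multiplicity $\binom kj\binom{n-k}j\le(k(n-k))^j$. Its negative entries therefore sum to at least $-2/3$. Apply Lemma~\ref{lem:sul} to them and the entry $1$, and use Proposition~\ref{prop:size}.
\end{proof}

\begin{ex}
For $n=4$ and $k=2$ we get $\rho_{4,2}=3-2\sqrt2\approx0.172$. The threshold is attained by
\[
N=\begin{pmatrix}1&1&0&-1\\1&1&1&0\\0&1&1&1\\-1&0&1&1\end{pmatrix},
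\]
which has $\comp_2(N)\ge0$ and the double eigenvalues $1\pm\sqrt2$. The matrix $A=\diag(5,5,-1,-1)$ is not $2$-realizable. However, $\comp_2(A)=\diag(25,-5,-5,-5,-5,1)$ is similar to a nonnegative matrix by Lemma~\ref{lem:sul}.
\end{ex}

Without a gap assumption, there is no polynomial-time test unless $\mathrm P=\mathrm{NP}$.

\begin{thm}\label{thm:hard}
For every fixed $k\ge1$, it is NP-hard to decide whether a rational diagonal matrix is $k$-realizable. The same holds for strict $k$-realizability.
\end{thm}

The situation is different in continuous time. Here $\dot x=Nx$ is called $k$-positive if $\comp_k(e^{tN})\ge0$ for all $t\ge0$.

\begin{thm}\label{thm:ct}
Let $2\le k\le n-2$ and $A\in\R^{n\times n}$. There is a real invertible $P$ such that $\dot x=P^{-1}APx$ is $k$-positive if and only if at least one of the following holds:
\begin{enumerate}
\item all eigenvalues of $A$ are real;
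\item $A$ is nonderogatory, and $\chi_A(s)+(-1)^{k-1}c$ has only real roots for some $c>0$.
\end{enumerate}
For rational $A$, this can be decided in polynomial time.
\end{thm}

\begin{rem}
If $q$ is a nonconstant polynomial with only real roots, then $|q(a+\mathrm ib)|$ is strictly increasing in $b\ge0$. In the setting of Theorem~\ref{thm:ct}, two eigenvalues $a+\mathrm ib$ and $a+\mathrm ib'$ with $0\le b<b'$ therefore rule out a realization, whatever the other eigenvalues are.
\end{rem}

Theorems~\ref{thm:hard} and \ref{thm:ct} are proved in Sections~\ref{sec:hard} and \ref{sec:ct}. The next two subsections supply the two components of Theorem~\ref{thm:main}: the construction of $P$, and the inequality which shows that no other $P$ does better for $A_\rho$. The third explains the role of the Jordan form.

\subsection{From Quadratic Cones to Positive Minors}
Along a path of matrices, only $n^2$ of the $\binom nk^2$ minors have to be watched.

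\begin{lem}\label{lem:path}
Let $N(s)\in\R^{n\times n}$ be continuous in $s\in[0,1]$, with $N(0)$ strictly $k$-positive. If $\det N(s)_{I,J}\ne0$ for all $s$ and all cyclic intervals $I,J$, then $N(1)$ is strictly $k$-positive.
\end{lem}
\begin{proof}
Lemma~\ref{lem:fekete} also holds with all signs reversed, so we may assume $\comp_k(N(0))>0$. Suppose there is a first $s$ at which $\comp_k(N(s))>0$ fails, and put $N=N(s)$. Then $\comp_k(N)\ge0$, and $\det N_{I,J}>0$ for all cyclic intervals $I,J$. Applying Lemma~\ref{lem:fekete} to $N_{[n],J}$ gives $\det N_{I,J}>0$ for every $I$ and every cyclic interval $J$. Applying it to $(N_I)^\top$ then gives $\comp_k(N)>0$, a contradiction.
\end{proof}

The construction works for whole families of matrices. Its hypothesis is the contraction of a quadratic cone of rank $k$, as in dominance analysis \cite{FS19}. We split vectors as $(y,z)\in\R^k\times\R^{n-k}$.

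\begin{prop}\label{prop:cone}
Let $\mathcal A\subset\R^{n\times n}$ and let $T$ be invertible. Suppose that for every $A\in\mathcal A$, the vector $(y',z')=T^{-1}AT(y,z)$ satisfies
\[
y\ne0,\ \|z\|\le\|y\|\quad\Longrightarrow\quad\|z'\|<\rho_{n,k}\|y'\| .
\]
Put $D_s=\Id_k\oplus s\,\Id_{n-k}$, $\gamma=\sqrt{\rho_{n,k}}$ and $P=TD_\gamma F^\top$. Then $P^{-1}AP$ is strictly $k$-positive for every $A\in\mathcal A$.
\end{prop}
\begin{proof}
Let $B=D_\gamma^{-1}T^{-1}ATD_\gamma$. For $s\in[0,1]$, the hypothesis shows that $(y',z')=D_sBD_s(y,z)$ satisfies
\begin{equation}\label{eq:cone}
y\ne0,\ \gamma\|z\|\le\|y\|\quad\Longrightarrow\quad\|z'\|<\gamma\|y'\| .
\end{equation}
Put $N(s)=FD_sBD_sF^\top$. Then $N(1)=P^{-1}AP$ and $N(0)=UB_{[k],[k]}U^\top$. The block $B_{[k],[k]}$ is invertible by \eqref{eq:cone} with $z=0$. Hence $N(0)$ is strictly $k$-positive by \eqref{eq:vdm}.

Suppose that $N(s)_{I,J}$ is singular for cyclic intervals $I,J$. Then there is an $x\ne0$, supported on $J$, such that $x'=N(s)x$ vanishes on $I$. Write $F^\top x=(y,z)$ and $F^\top x'=(y',z')$. Since
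\[
\|y\|^2=x^\top\Pi x\ge\sigma_{n,k}\big(\|y\|^2+\|z\|^2\big),
\]
the premise of \eqref{eq:cone} holds, and so $\|z'\|<\gamma\|y'\|$. On the other hand, $U_Iy'+W_Iz'=0$ and \eqref{eq:norms} give $\gamma\|y'\|\le\|z'\|$. This is a contradiction, so Lemma~\ref{lem:path} applies.
\end{proof}

\begin{rem}
The matrix $P$ is the same for all $A\in\mathcal A$. Thus $\mathcal A$ may be the set of modes of a switched system, or the set of Jacobians of a nonlinear map.
\end{rem}

\subsection{An Extremal Property of the Symmetric Subspace}
For positive frames $X,Y$, write
\begin{equation}\label{eq:G}
XX_{[k]}^{-1}=\begin{bmatrix}\Id\\X_2\end{bmatrix},\qquad YY_{[k]}^{-1}=\begin{bmatrix}\Id\\Y_2\end{bmatrix},\qquad G=Y_2^\top X_2 .
\end{equation}
By \eqref{eq:cramer}, a diagonal sign matrix conjugates $G$ to the positive matrix $\tilde G$ with entries
\begin{equation}\label{eq:Gtilde}
\tilde G_{il}=\sum_{j>k}\frac{\Delta_{([k]\setminus\{i\})\cup\{j\}}(Y)\;\Delta_{([k]\setminus\{l\})\cup\{j\}}(X)}{\Delta_{[k]}(Y)\,\Delta_{[k]}(X)} .
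\end{equation}
Let $\theta(X,Y)>0$ be its Perron root. It is an eigenvalue of $G$ and depends only on $\im X$ and $\im Y$.

\begin{prop}\label{prop:extremal}
All positive frames $X,Y\in\R^{n\times k}$ satisfy
\[
\prod_{t=0}^{n-1}\theta(S^tX,S^tY)\ge\rho_{n,k}^{-n}.
\]
\end{prop}
\begin{proof}
Let $\Phi$ be the logarithm of the product. It is a smooth function on $\mathcal G\times\mathcal G$, because Perron roots are simple. By \eqref{eq:norms} and $SE=E$, we have $\Phi(E,E)=-n\log\rho_{n,k}$. We show that this is the minimum.

First, $(E,E)$ is a critical point. The function $\Phi$ is invariant under the simultaneous action of $S$, which fixes $(E,E)$. The tangent space of $\mathcal G$ at $E$ consists of the linear maps $Z:E\to E^\perp$, and $S$ acts on it by $Z\mapsto SZS^{-1}$. The eigenvalues of this action are quotients of distinct eigenvalues of $S$, so none of them equals $1$. Hence the only invariant linear form on the tangent space at $(E,E)$ is zero. In particular, the differential of $\Phi$ vanishes there.

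Second, substitute $X=X(u)$ and $Y=X(v)$ from Lemma~\ref{lem:param}. For the pair $(S^tX,S^tY)$, the denominators in \eqref{eq:Gtilde} are minors of $X(u)$ and $X(v)$ on a cyclic interval, so they are single exponentials. Thus every entry of $\tilde G$, and every $\tr\tilde G^m$, is a sum of exponentials of linear forms in $(u,v)$. The logarithm of such a sum is convex. As in \cite{Kin61}, it follows that
\[
\log\theta(S^tX,S^tY)=\lim_{m\to\infty}\frac1m\log\tr\tilde G^m
\]
is convex in $(u,v)$. Therefore $\Phi$ is convex in $(u,v)$, and its critical point is a global minimum.
\end{proof}

\subsection{The Role of the Jordan Form}\label{sec:jordan}
Theorem~\ref{thm:main} is optimal as a statement about all matrices, but its extremal matrix $A_\rho$ has repeated eigenvalues. Other matrices with the same spectrum can behave differently. This follows from the next result, an analogue of Suleimanova's theorem for $k=2$.

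\begin{prop}\label{prop:sul2}
Let $A\in\R^{n\times n}$ be nonsingular and nonderogatory, with $\tr A\ge0$ and at least $n-2$ negative eigenvalues, counted with multiplicity. Then $A$ is similar to a matrix $N$ with $\comp_2(N)\ge0$ if and only if $\tr\comp_2(A)\ge0$.
\end{prop}
\begin{proof}
Necessity is clear. For sufficiency, let the eigenvalues be $\mu_1,\mu_2,-b_1,\dots,-b_m$, where $m=n-2$ and $b_j>0$. For $0\le j\le m$, let $f_j(z)=1-s_jz+t_jz^2$ consist of the terms of degree at most two in $(1-\mu_1z)(1-\mu_2z)\prod_{l\le j}(1+b_lz)$. Then
\begin{equation}\label{eq:tele}
s_j=s_{j-1}-b_j,\qquad t_j=t_{j-1}-b_js_{j-1},\qquad (1+b_jz)f_{j-1}=f_j+t_{j-1}b_jz^3 .
\end{equation}
Since $s_m=\tr A\ge0$ and $t_m=\tr\comp_2(A)\ge0$, we obtain $t_0\ge\dots\ge t_m\ge0$. With the indices $0,\dots,m+1$, put
\[
N=\begin{pmatrix}
s_m&t_0&t_1&\cdots&t_m\\
0&0&1&\cdots&1\\
\vdots&\vdots&\ddots&\ddots&\vdots\\
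0&0&\cdots&0&1\\
-1&0&\cdots&0&0
\end{pmatrix}\diag(1,b_1,\dots,b_m,1).
\]
Each $2\times2$ minor of the first factor equals $0$, $1$, $s_m$, some $t_i$, or some $t_i-t_j$ with $i<j$. Hence $\comp_2(N)\ge0$. Every cycle in the graph of $N$ passes through the index $0$, so
\[
\det(\Id-zN)=f_m(z)+z^3\sum_{j=1}^mt_{j-1}b_j\prod_{l>j}(1+b_lz).
\]
By \eqref{eq:tele}, this telescopes to $f_0(z)\prod_l(1+b_lz)=\det(\Id-zA)$. Finally, all eigenvalues are nonzero, so back substitution from the last row shows that an eigenvector of $N$ is determined by its entry $x_0$. Thus $N$ is nonderogatory and similar to $A$.
\end{proof}

\begin{ex}
Consider the spectrum $(1,1,-\rho,\dots,-\rho)$ with $0<\rho<1$. The matrix with one Jordan block for each eigenvalue is $2$-realizable whenever $\rho\le1/(2n-4)$. The diagonal matrix is $2$-realizable only for $\rho\le\rho_{n,2}\sim\pi^2/n^3$.
\end{ex}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
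Suppose that $|\lambda_{k+1}|<\rho_{n,k}|\lambda_k|$. Since $\rho_{n,k}<1$, the matrix $A$ is similar over $\R$ to $A_1\oplus A_2$, where $A_1$ has the eigenvalues $\lambda_1,\dots,\lambda_k$. Choose $r$ with $|\lambda_{k+1}|/\rho_{n,k}<r<|\lambda_k|$.

If a matrix $B$ has spectral radius less than one, then $H-B^\top HB=\Id$ has a positive definite solution $H$, and $\|H^{1/2}BH^{-1/2}\|<1$. Applying this to $rA_1^{-1}$ and to $A_2/(\rho_{n,k}r)$, we may assume that $\|A_1^{-1}\|<1/r$ and $\|A_2\|<\rho_{n,k}r$. Then $A_1\oplus A_2$ satisfies the hypothesis of Proposition~\ref{prop:cone} with $T=\Id$. It commutes with $D_\gamma$, so
\[
F(A_1\oplus A_2)F^\top
\]
is strictly $k$-positive. This proves item~1. It also shows that $FA_\rho F^\top$ is $k$-positive for $\rho<\rho_{n,k}$, and by continuity for $\rho=\rho_{n,k}$.

Conversely, let $0<\rho<1$ and let $N$ be $k$-positive and similar to $A_\rho$. The matrix $-\comp_k(N)$ has spectral radius $1$, but $1$ is not one of its eigenvalues. By the Perron--Frobenius theorem it is not nonnegative, so $\comp_k(N)\ge0$. There is a projector $Q$ of rank $k$, not necessarily orthogonal, such that
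\[
N^t=Q+(-\rho)^t(\Id-Q)\qquad(t\ge0).
\]
Letting $t\to\infty$ gives $\comp_k(Q)\ge0$. Write $Q=XY^\top$ with $X,Y\in\R^{n\times k}$ and $Y^\top X=\Id$. Since $\comp_k(Q)=\comp_k(X)\comp_k(Y)^\top$, we may assume that $\comp_k(X)\ge0$ and $\comp_k(Y)\ge0$. We proceed in three steps.

\medskip\noindent\textbf{Step 1: $X$ and $Y$ are positive frames.}
Suppose that some maximal minor of $X$ vanishes. Any two $k$-sets are connected by exchanges of single elements. Hence there is a set $I$ with $\Delta_I(X)=0$ that differs in one element from a set with nonzero minor. For this $I$, the rank of $X_I$ is $k-1$.

Consider row $I$ of $\comp_k(Q+\varepsilon(\Id-Q))$. Its entries are polynomials in $\varepsilon$. They vanish at $0$ and are nonnegative at the points $(-\rho)^t$, which approach $0$ from both sides. Therefore they are all divisible by $\varepsilon^2$.

Now let the columns of $X'$ be a basis of $\ker Q$. Then
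\[
\big(Q+\varepsilon(\Id-Q)\big)\begin{bmatrix}X&X'\end{bmatrix}=\begin{bmatrix}X&\varepsilon X'\end{bmatrix},
\]
so all maximal minors of $[X_I\ \ \varepsilon X'_I]$ are divisible by $\varepsilon^2$. However, $[X_I\ \ X'_I]$ has rank $k$ and $X_I$ has rank $k-1$, so one of these minors is a nonzero constant times $\varepsilon$. This contradiction proves $\comp_k(X)>0$. The same argument for $N^\top$ gives $\comp_k(Y)>0$.

\medskip\noindent\textbf{Step 2: $\rho\,\theta(X,Y)\le1$.}
In the notation of \eqref{eq:G},
\[
Q=\begin{bmatrix}\Id\\X_2\end{bmatrix}(\Id+G)^{-1}\begin{bmatrix}\Id&Y_2^\top\end{bmatrix},\qquad N=(1+\rho)Q-\rho\,\Id .
\]
For every $s>0$, the matrix $Z(s)=\left[\begin{smallmatrix}\Id\\sX_2\end{smallmatrix}\right]$ is a positive frame. The matrix $\comp_k(N)$ is nonnegative and invertible, so it has no zero row. Hence $NZ(s)$ is a positive frame as well. Its first $k$ rows form the matrix
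\[
(1+\rho)(\Id+G)^{-1}(\Id+sG)-\rho\,\Id=(\Id+G)^{-1}\Big(\Id-\big(\rho-(1+\rho)s\big)G\Big).
\]
It follows that $\Id-\tau G$ is nonsingular for every $\tau<\rho$. Since $\theta(X,Y)>0$ is an eigenvalue of $G$, we get $1/\theta(X,Y)\ge\rho$.

\medskip\noindent\textbf{Step 3: averaging over the shifts.}
Since $\comp_k(S)$ is a permutation matrix, $S^tNS^{-t}$ also has a nonnegative compound. Its projector is $(S^tX)(S^tY)^\top$. Step~2 therefore gives $\rho\,\theta(S^tX,S^tY)\le1$ for every $t$. Multiplying these inequalities and using Proposition~\ref{prop:extremal}, we obtain $\rho\le\rho_{n,k}$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}
We first show that a positive matrix becomes $k$-realizable when $k-1$ large eigenvalues are appended.

\begin{lem}\label{lem:embed}
For every $k$ there is an integer $C\ge1$ with the following property. Let $h\ge2$, let $B\in\R^{d\times d}$ have all entries in $[1/h,h]$, and put $n=d+k-1$. If $L\ge(hn)^{Cn}$, then $L\,\Id_{k-1}\oplus B$ is strictly $k$-realizable.
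\end{lem}
\begin{proof}
We may assume $q:=k-1\ge1$. In this proof, the constants in $O(\cdot)$ are bounded by a power of $hn$ whose exponent depends only on $k$.

Let $V=(i^{l-1})\in\R^{n\times q}$ and $X^0=VV_{[q]}^{-1}=\left[\begin{smallmatrix}\Id\\Z^0\end{smallmatrix}\right]$. The maximal minors of $X^0$ are positive. They, their reciprocals, and the entries of $Z^0$ are $O(1)$. For $\varepsilon\in(0,1)$, put
\[
Z=\diag(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)Z^0,\qquad X=\begin{bmatrix}\Id\\Z\end{bmatrix},\qquad K=\begin{bmatrix}\Id&-Z^\top\\Z&\Id\end{bmatrix}.
\]
Then $K^{-1}=(H_1\oplus H_2)K^\top$, where $H_1=(\Id+Z^\top Z)^{-1}$ and $H_2=(\Id+ZZ^\top)^{-1}$ are $\Id+O(\varepsilon)$. Let
\[
N=K(L\,\Id_q\oplus B)K^{-1}=K(LH_1\oplus BH_2)K^\top .
\]
By the Cauchy--Binet formula, for $|I|=|J|=k$,
\[
\det N_{I,J}=L^q\det(H_1)\,g_I^\top BH_2\,g_J+O(L^{q-1}),\qquad (g_I)_l:=\det K_{I,[q]\cup\{q+l\}} .
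\]
Expand $(g_I)_l$ along its last column. The cofactor of row $i\in I$ is $\pm\Delta_{I\setminus\{i\}}(X)$. For $i^*=\max I>q$ the sign is $+$, and every other cofactor carries a strictly higher power of $\varepsilon$. Hence
\[
g_I=\Delta_{I\setminus\{i^*\}}(X)\,\big(e_{i^*-q}+O(\varepsilon)\big).
\]
Take $\varepsilon=(hn)^{-C'}$ with $C'=C'(k)$ large. With $j^*=\max J$, the coefficient of $L^q$ is then at least
\[
\frac1{2h}\,\Delta_{I\setminus\{i^*\}}(X)\,\Delta_{J\setminus\{j^*\}}(X)\ge(hn)^{-C''n}
\]
for some $C''=C''(k)$. Thus $\comp_k(N)>0$ once $C$ is large enough.
\end{proof}

We reduce from the NP-complete partition problem. Given positive integers $a,b_1,\dots,b_m$ with $\sum_jb_j=2a$ and $b_j\le a$, it asks whether some of the $b_j$ sum to $a$. Put
\[
d=m+2,\quad n=d+k-1,\quad \nu=\binom nk,\quad \delta=(256a\nu^2)^{-\nu},\quad \eta=\Big(\frac\delta{4a}\Big)^\nu,\quad h=\frac d\eta ,
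\]
and, with $L=(hn)^{Cn}$,
\[
A=L\,\Id_{k-1}\oplus\diag(a+\eta,\,a,\,-b_1,\dots,-b_m).
\]
For fixed $k$, this matrix can be computed in polynomial time.

\medskip\noindent\textbf{A partition gives a strict realization.}
Applying Lemma~\ref{lem:sul} to the two parts gives diagonalizable nonnegative matrices $M_1,M_2$ with row sums $a$. The matrix $B=M_1\oplus M_2+\frac\eta d\one\one^\top$ has all entries in $[1/h,h]$, and $B\one=(a+\eta)\one$. Modulo $\one$ it acts as $M_1\oplus M_2$ does, and $a+\eta$ is not an eigenvalue of that action. Hence $B$ is similar to $\diag(a+\eta,a,-b_1,\dots,-b_m)$. By Lemma~\ref{lem:embed}, $A$ is strictly $k$-realizable.

\medskip\noindent\textbf{A realization gives a partition.}
Let $N$ be $k$-positive and similar to $A$, and put $M=L^{1-k}\comp_k(N)\in\R^{\nu\times\nu}$. Its eigenvalues are $r:=a+\eta$, $a$, $-b_1,\dots,-b_m$, and $\nu-d$ numbers of modulus at most $4a^2/L\le\eta$. Since $r$ is strictly dominant, $M\ge0$.

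Without changing the spectrum, we may assume that all row sums of $M$ equal $r$. For a positive matrix this is achieved by scaling with the Perron vector, and the general case follows by a limit.

Regard $M$ as a weighted directed graph. By the matrix-tree theorem, the total weight of its spanning trees that are directed towards a root is the product of the nonzero eigenvalues of $r\Id-M$. This product is at most $\eta(4a)^{\nu-2}<\delta^{\nu-1}$. So every such tree contains an edge of weight less than $\delta$.

Obtain $M'$ from $M$ by moving each off-diagonal entry smaller than $\delta$ to the diagonal of its row. The graph of $M'$ has no such spanning tree, so it has at least two closed classes. Splitting off one of them makes $M'$ block triangular, with two nonnegative diagonal blocks that both have the eigenvalue $r$.

By \cite[Theorem~VIII.1.5]{Bha97}, the eigenvalues of $M$ and $M'$ can be matched within the distance
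\[
4\big(\|M\|+\|M'\|\big)^{1-1/\nu}\|M-M'\|^{1/\nu}\le32a\sqrt\nu\,\delta^{1/\nu}\le\frac1{8\nu}.
\]
Here we used $\|M\|,\|M'\|\le2a\sqrt\nu$ and $\|M-M'\|\le2\nu^{3/2}\delta$. Thus the eigenvalues of $M'$ can be matched with $(a,a,-b_1,\dots,-b_m,0,\dots,0)$ within $1/(4\nu)$. Each of the two blocks receives one copy of $a$. Since its trace is nonnegative, the $b_j$ that it receives sum to at most $a+1/4$. Both sums are integers and their total is $2a$, so both equal $a$. \qed

\section{Proof of Theorem~\ref{thm:ct}}\label{sec:ct}
Put $\epsilon=(-1)^{k-1}$. For $2\le k\le n-2$, Weiss and Margaliot \cite{WM21a} show that $\dot x=Nx$ is $k$-positive if and only if $N_{ij}=0$ for $1<|i-j|<n-1$ and the numbers
\[
\alpha_i=N_{i,i+1},\quad \beta_i=N_{i+1,i}\quad(i<n),\qquad \alpha_n=\epsilon N_{n1},\quad\beta_n=\epsilon N_{1n}
\]
are nonnegative.

If all eigenvalues of $A$ are real, then its Jordan form has this pattern. Under condition 2, write $\chi_A(s)+\epsilon c=\prod_i(s-d_i)$ and take
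\[
N=\diag(d_1,\dots,d_n)+\sum_{i<n}e_ie_{i+1}^\top+\epsilon c\,e_ne_1^\top .
\]
This matrix has the required pattern and $\chi_N=\chi_A$. It is an unreduced Hessenberg matrix, hence nonderogatory and similar to $A$.

Conversely, let $A$ be similar to a matrix $N$ with this pattern, and put $\alpha=\prod_i\alpha_i$ and $\beta=\prod_i\beta_i$. Separating the two $n$-cycles in the expansion of the determinant gives
\[
\chi_N(s)=p(s)-\epsilon(\alpha+\beta),
\]
where $p$ depends only on the diagonal of $N$ and on the products $\alpha_i\beta_i$. Replace each $\alpha_i$ and $\beta_i$ by $\sqrt{\alpha_i\beta_i}$. The result is a symmetric matrix with the characteristic polynomial
\[
p(s)-2\epsilon\sqrt{\alpha\beta}=\chi_A(s)+\epsilon c,\qquad c=\big(\sqrt\alpha-\sqrt\beta\big)^2 .
\]
This polynomial has only real roots. If $\alpha=\beta$, then condition 1 holds.

Otherwise $c>0$, and it remains to show that $N$ is nonderogatory. After transposing, we may assume $\alpha>\beta$, so that all $\alpha_i>0$. Let $x,y$ be eigenvectors for the same eigenvalue $\lambda$. Put $x_0=\epsilon x_n$, $x_{n+1}=\epsilon x_1$, likewise for $y$, and $\beta_0=\beta_n$. Both vectors satisfy
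\[
\beta_{i-1}x_{i-1}+(N_{ii}-\lambda)x_i+\alpha_ix_{i+1}=0\qquad(i\in[n]).
\]
Hence $w_i=x_iy_{i+1}-x_{i+1}y_i$ satisfies $\alpha_iw_i=\beta_{i-1}w_{i-1}$. This gives $w_0=w_n=(\beta/\alpha)w_0$, so $w_0=0$. A nontrivial combination of $x$ and $y$ therefore vanishes at the indices $0$ and $1$, and by the recurrence it vanishes identically. Thus condition 2 holds.

Finally, $A$ is nonderogatory if and only if $\Id,A,\dots,A^{n-1}$ are linearly independent. The conditions on the roots are first-order sentences in at most three real variables, namely $c$ and the real and imaginary parts of a root. They involve polynomials of degree at most $n$. With a fixed number of variables, such sentences are decidable in polynomial time \cite{BPR06}. \qed

\section{Conclusion}
We determined the optimal spectral gap under which every real $n\times n$ matrix is similar to a $k$-positive one, and we constructed the similarity. Deciding realizability in general is NP-hard for each fixed $k$ in discrete time. In continuous time, for $2\le k\le n-2$, it reduces to a real-rootedness test and a rank test.

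Two questions remain open. First, we have not determined the optimal gap for the smaller class of matrices with simple spectrum. It is at least $\rho_{n,k}$, and Section~\ref{sec:jordan} suggests that it can be larger. Second, we do not know the analogue of Proposition~\ref{prop:sul2} for $3\le k\le n-3$.

\begin{thebibliography}{99}
\bibitem{AMG19} R. Alseidi, M. Margaliot, and J. Garloff. On the spectral properties of nonsingular matrices that are strictly sign-regular for some order with applications to totally positive discrete-time systems. \emph{J. Math. Anal. Appl.} 474 (2019).
\bibitem{AMG21} R. Alseidi, M. Margaliot, and J. Garloff. Discrete-time $k$-positive linear systems. \emph{IEEE Trans. Automat. Control} 66 (2021).
\bibitem{Bar22} A. H. Barnett. How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix? \emph{SIAM Rev.} 64 (2022).
\bibitem{BPR06} S. Basu, R. Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. 2nd ed., Springer, 2006.
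\bibitem{Bha97} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BC17} A. Borobia and R. Canogar. The real nonnegative inverse eigenvalue problem is NP-hard. \emph{Linear Algebra Appl.} 522 (2017).
\bibitem{DOG26} D. Dey, R. Ofir, and C. Grussler. Inversion of the multiplicative matrix compound operator. arXiv:2605.27682 (2026).
\bibitem{FS19} F. Forni and R. Sepulchre. Differential dissipativity theory for dominance analysis. \emph{IEEE Trans. Automat. Control} 64 (2019).
\bibitem{GKL22} P. Galashin, S. N. Karp, and T. Lam. The totally nonnegative Grassmannian is a ball. \emph{Adv. Math.} 397 (2022).
\bibitem{GBS22} C. Grussler, T. Burghi, and S. Sojoudi. Internally Hankel $k$-positive systems. \emph{SIAM J. Control Optim.} 60 (2022).
\bibitem{Guo97} W. Guo. Eigenvalues of nonnegative matrices. \emph{Linear Algebra Appl.} 266 (1997).
\bibitem{Karp19} S. N. Karp. Moment curves and cyclic symmetry for positive Grassmannians. \emph{Bull. Lond. Math. Soc.} 51 (2019).
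\bibitem{Kin61} J. F. C. Kingman. A convexity property of positive matrices. \emph{Quart. J. Math.} 12 (1961).
\bibitem{vM76} P. van Moerbeke. The spectrum of Jacobi matrices. \emph{Invent. Math.} 37 (1976).
\bibitem{Pos06} A. Postnikov. Total positivity, Grassmannians, and networks. arXiv:math/0609764 (2006).
\bibitem{Sul49} H. R. Suleimanova. Stochastic matrices with real characteristic numbers. \emph{Dokl. Akad. Nauk SSSR} 66 (1949).
\bibitem{Tal11} K. Talaska. Combinatorial formulas for Le-coordinates in a totally nonnegative Grassmannian. \emph{J. Combin. Theory Ser. A} 118 (2011).
\bibitem{WM21a} E. Weiss and M. Margaliot. A generalization of linear positive systems with applications to nonlinear systems: invariant sets and the Poincar\'e--Bendixson property. \emph{Automatica} 123 (2021).
\bibitem{WM21b} E. Weiss and M. Margaliot. Is my system of ODEs $k$-cooperative? \emph{IEEE Control Syst. Lett.} 5 (2021).
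\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:fekete}}\label{app:fekete}
Let $x_1,\dots,x_n$ be the r
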